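\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\def\TT{\mathbb{T}}
\def\RN{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\C{\mathcal{C}}
\def\mE{\mathbf{E}}
\def\mA{\mathbf{A}}
\def\mI{\mathbf{I}}
\def\vx{\mathbf{x}}
\def\vu{\mathbf{u}}
\newcommand{\jump}[1]{\emptyset^{(#1)}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\srk}{srk}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Unique Smooth Solutions of Computable Linear Differential-Algebraic Equations of Rank $r$ Require Exactly $3r$ Turing Jumps in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
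\maketitle

\begin{abstract}
A linear differential-algebraic equation (LDAE) with computable data may have a unique solution that is not Turing computable. This paper determines how far from computable such a solution can be. We consider time-varying LDAEs on $[0,1]$ whose data are smooth and computable together with all derivatives, and whose leading matrix has rank at most $r$ at every time. No constant-rank or index condition is imposed. If there is exactly one smooth solution, then the $3r$-th Turing jump of the empty set computes it as a continuous function, and the next jump computes the sequence of all its derivatives. Both bounds are attained for every $r\geq1$. For such $r$, and under the assumption that the homogeneous problem has no non-zero smooth solution, the existence of a smooth solution is $\Pi^0_{3r+3}$-complete. As $r$ varies, the final values of unique smooth solutions are exactly the arithmetical reals. In contrast, the final values of unique $\C^1$ solutions are exactly the hyperarithmetical reals, already for two unknowns.
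\end{abstract}

\begin{IEEEkeywords}
Differential-algebraic equations, Turing computability, Turing jump, arithmetical hierarchy
\end{IEEEkeywords}

\section{Introduction}

This paper concerns initial value problems for time-varying \emph{linear differential-algebraic equations (LDAEs)}
\begin{equation}
\label{equ:LDAE}
\mE(t)\,\vx'(t)=\mA(t)\,\vx(t)+\vu(t),\quad t\in\TT=[0,1],
\qquad\text{with}\qquad \vx(0)=\vx_0 .
\end{equation}
The coefficients $\mE,\mA:\TT\to\RN^{m\times n}$ and the input $\vu:\TT\to\RN^m$ are always \emph{smooth}, that is, infinitely differentiable. We call the LDAE \emph{computable} if $\vx_0$ is computable and a single algorithm computes $\mE$, $\mA$, $\vu$ and all their derivatives. The \emph{rank} of the LDAE is the maximum of $\operatorname{rank}\mE(t)$ over $\TT$.

Such equations describe constrained systems with time-dependent parameters. They also arise when a non-linear differential-algebraic equation is linearized along a trajectory. The established theory \cite{KM} reduces \eqref{equ:LDAE} to an ordinary differential equation (ODE) by differentiation and elimination, provided that the matrices met along the way have constant rank. We make no such assumption.

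The computability of a unique solution is understood in two cases.

\emph{a) Invertible $\mE$:} Then \eqref{equ:LDAE} is an ODE and its solution is computable. Even for non-linear ODEs with a computable continuous right-hand side, uniqueness implies computability \cite{CG}.

\emph{b) Constant coefficients:} Boche, Pohl, Poor and Fitzek \cite{BPPF} showed that this implication fails for singular $\mE$. For a regular pair $(\mE,\mA)$ of index at least two, their construction gives a computable input of finite smoothness for which the solution takes a non-computable value. The cause is that the solution involves a derivative of the input, and differentiation does not preserve computability \cite{Myhill}. The effect is limited. The values they obtain can be computed from the halting problem, and the solution is computable if all derivatives of the input are.

Non-computability is measured by the iterated halting problems, or Turing jumps, $\emptyset',\emptyset'',\dots,\jump{N},\dots$. By the limit lemma, $N$ jumps correspond to $N$ nested limits without error control. So for general LDAEs we are led to the following problem.

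\begin{question}
Suppose that a computable LDAE has a unique solution. How many Turing jumps are needed to compute it? Does any finite number suffice?
\end{question}

There is reason to expect that no finite number suffices. The general argument from uniqueness shows only that the solution is hyperarithmetical, which allows transfinitely many jumps. Dougherty and Kechris \cite{DK} proved that antidifferentiation of discontinuous derivatives produces every hyperarithmetical real. Transfinite recursion also appears for discontinuous ODEs with unique solutions \cite{BG1,BG2,BN}.

We show that for smooth solutions the answer is nevertheless finite, and we determine it exactly. If a computable LDAE of rank at most $r$ has exactly one smooth solution, then $\jump{3r}$ computes it as a continuous function (Theorem~\ref{thm:upper}). For every $r\geq1$ there is an example whose solution in turn computes $\jump{3r}$ (Theorem~\ref{thm:lower}). Thus a scalar equation can already require three jumps, and never requires four. The same proofs give the exact complexity of smooth solvability when uniqueness is guaranteed (Theorem~\ref{thm:exist}). For solutions of finite smoothness there is no finite bound: unique $\C^1$ solutions of computable LDAEs with two unknowns take every hyperarithmetical value (Theorem~\ref{thm:values}).

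The upper bound comes from a procedure that repeatedly shrinks a space of candidate solutions and stops because a dimension drops. This principle is modeled on the stabilization of Glaeser refinements in Whitney's extension problem \cite{Glaeser,BMP}, which Fefferman and Luli \cite{FL} applied to linear algebraic equations with variable coefficients. We also use the derived tower of an inverse system (see, e.g., \cite{CL}) and the classical Mittag-Leffler approximation argument. The result on finite smoothness adapts the idea of \cite{DK}.

Sections~\ref{sec:notation} and~\ref{sec:comp} fix the notation and the facts from computability theory. Section~\ref{sec:main} states the results and derives those on Turing jumps from two main lemmas. These lemmas are proved in Sections~\ref{sec:refine} and~\ref{sec:encode}. Section~\ref{sec:values} proves the characterization of the values of solutions.

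\section{General Notation}
\label{sec:notation}

An \emph{interval} is a subinterval of $\TT$ with more than one point. Open sets and neighborhoods are relative to $\TT$, and derivatives at endpoints are one-sided. The data and the solution of \eqref{equ:LDAE} are set in boldface. Auxiliary vector and matrix functions are not.

For a compact interval $W$, the space $\C^k(W)$ of $k$-times continuously differentiable functions carries the norm $\|z\|_k=\max_{i\leq k}\max_{t\in W}|z^{(i)}(t)|$. We write $\C^k=\C^k(\TT)$, and $\cl_k$ denotes closure in $\C^k$. The \emph{$k$-jet} of $z$ at $t$ is
\begin{equation*}
j^k_tz=\big(z(t),z'(t),\dots,z^{(k)}(t)\big),
\end{equation*}
and $j^\infty_tz$ is the sequence of all derivatives. A smooth $z$ is \emph{flat} at $t$ if $j_t^\infty z=0$. For a set $G$ of functions, $j^k_tG$ is the set of their jets and $G|_W$ the set of their restrictions.

We write $H(W)$ for the space of smooth solutions of $\mE z'=\mA z$ on $W$. The LDAE is \emph{determined} if $z=0$ is the only element of $H(\TT)$ with $z(0)=0$. An LDAE with exactly one smooth solution is determined.

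\section{Computability Analysis}
\label{sec:comp}

We refer to \cite{Soare} for computability theory and to \cite{PR,Weihrauch} for computable analysis.

\subsection{Oracles and jumps}

For an oracle $D\subset\NN$, the jump $D'$ is the halting problem relative to $D$, and $D^{(N)}$ is the $N$-th iterate. We use three standard facts. All of them hold uniformly.
\begin{itemize}
\item A statement is $\Pi^0_k$ relative to $\jump{N}$ if and only if it is $\Pi^0_{k+N}$ (Post's theorem, $k\geq1$).
\item An integer sequence is $D'$-computable if and only if it is the pointwise limit of a $D$-computable double sequence (limit lemma).
\item Call an array of bits $(\theta_{k,s})$ \emph{row-finite} if for each $k$ only finitely many $s$ satisfy $\theta_{k,s}=1$. Every statement that is $\Pi^0_3$ relative to $D$ is equivalent to the row-finiteness of a $D$-computable array.
\end{itemize}
A real number is \emph{arithmetical} if some $\jump{N}$ computes it. It is \emph{hyperarithmetical} if its Dedekind cut is both $\Sigma^1_1$ and $\Pi^1_1$.

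\subsection{Computable functions and effective sets}

An oracle $D$ \emph{computes $z$ in $\C^k$} if it computes polynomials $p_i$ with rational coefficients and $\|z-p_i\|_k\leq2^{-i}$. It \emph{computes $z$ in $\C^\infty$} if one algorithm does this for all $k$.

A subset of $\C^k$ is \emph{$D$-closed} if $D$ enumerates rational open balls whose union is its complement. Let $B_k(M)$ be the set of all $z$ with $\|z\|_k\leq M$ for which $z^{(k)}$ is $M$-Lipschitz. By the effective Arzel\`a--Ascoli theorem, $B_k(M)$ is compact in $\C^k$, and its finite covers by rational balls can be enumerated uniformly in $k$ and $M$.

\begin{definition}[Effective sets]
A set $Y\subset\C^k$ is \emph{$D$-effective} if it is the intersection of $\bigcup_{M\in\NN}B_k(M)$ with a $D$-closed set.
\end{definition}

\begin{lemma}
\label{lem:effective}
Let $Y\subset\C^k$ be $D$-effective. Uniformly in $Y$ and $k$, the oracle $D'$ enumerates a dense family of points of $Y$, the set $\cl_kY$ is $D''$-closed, and the statement $Y\neq\emptyset$ is $\Sigma^0_2$ relative to $D$. If $Y=\{z\}$, then $D$ computes $z$ in $\C^k$.
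\end{lemma}

\begin{IEEEproof}
Intersect $Y\cap B_k(M)$ with finitely many closed rational balls. By compactness, $D$ can semi-decide that this set is empty, so $D'$ decides it. If the set is not empty, $D'$ computes a point in it by successively adding balls of radius $2^{-i}$ that keep it non-empty. These points are dense in $Y$. An open ball misses $\cl_kY$ if and only if it contains none of them, and $D''$ decides this. Finally, if $Y=\{z\}$, fix $M$ with $z\in B_k(M)$ and search with $D$ for a ball of radius $2^{-i}$ that covers $Y\cap B_k(M)$.
\end{IEEEproof}

Two consequences will be used for an affine space $Y$ and a compact interval $W$ with rational endpoints. First, $D'$ can semi-decide $\dim Y|_W>N$ by searching the dense family for a non-zero Gram determinant. Second, if $\dim Y|_W$ is finite \emph{and known}, then $D'$ finds an affine basis of $Y|_W$. The set $\{z:z|_W\in Y|_W\}$ is then $D'$-closed, being the zero set of the $L^2$-distance to $Y|_W$.

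\section{The Degree of Non-computability of LDAEs}
\label{sec:main}

The upper bounds rest on the first of the following two lemmas, and the lower bounds on the second.

\begin{lemma}[Refinement]
\label{lem:refine}
From $r\geq0$ and a determined computable LDAE of rank at most $r$ one obtains, uniformly, a decreasing sequence of $\jump{3r}$-effective sets $S^k\subset\C^k$, $k\geq1$, with the following properties. Each $S^k$ consists of solutions of \eqref{equ:LDAE}, contains every smooth solution, and has at most one element.
\end{lemma}

\begin{lemma}[Encoding]
\label{lem:encode}
Let $r\geq1$ and let $(\theta_{k,s})$ be a $\jump{3r}$-computable array of bits. From a program for the array one can compute rational numbers $\tau_{k,s}\in\TT$ and $\delta_{k,s}>0$, and a determined computable LDAE with $m=n=r$, $\mE(t)=a(t)\mI$ and $\vx_0=0$, such that the following hold.
\begin{enumerate}
\item A smooth solution $\vx$ exists if and only if the array is row-finite. It is then flat at $0$.
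\item If $\vx$ exists and $\theta_{k,s}=0$, then $x_1(\tau_{k,s})=0$.
\item If $\vx$ exists and $\theta_{k,s}=1$, then $x_1(\tau_{k,s})\geq\delta_{k,s}$ and $\|\vx\|_{k+1}\geq s$.
\end{enumerate}
\end{lemma}

\subsection{The exact number of jumps}

\begin{theorem}
\label{thm:upper}
Let \eqref{equ:LDAE} be a computable LDAE of rank at most $r$ with exactly one smooth solution $\vx$. Then $\jump{3r}$ computes $\vx$ in $\C^k$ for each fixed $k\geq0$. Moreover, $\jump{3r+1}$ computes $\vx$ in $\C^\infty$, uniformly in $r$ and the data.
\end{theorem}

\begin{IEEEproof}
In Lemma~\ref{lem:refine} we have $S^k=\{\vx\}$ for all $k$. Apply Lemma~\ref{lem:effective} with $D=\jump{3r}$.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
For every $r\geq1$ there is a computable LDAE with $m=n=r$ and exactly one smooth solution $\vx$ such that
\begin{enumerate}
\item every oracle that computes $\vx$ in $\C^0$ computes $\jump{3r}$,
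\item every oracle that computes $\vx$ in $\C^\infty$ computes $\jump{3r+1}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\theta_{k,s}=1$ if and only if the $k$-th machine with oracle $\jump{3r}$ halts on input $k$ after exactly $s$ steps. This array is row-finite. Take the LDAE from Lemma~\ref{lem:encode}. An oracle that computes $\vx$ in $\C^0$ reads off each $\theta_{k,s}$ from $x_1(\tau_{k,s})$. So it enumerates $\jump{3r+1}$, and therefore computes $\jump{3r}$. If it computes $\vx$ in $\C^\infty$, it decides whether $k\in\jump{3r+1}$ by inspecting all $s$ up to an upper bound for $\|\vx\|_{k+1}$.
\end{IEEEproof}

The two lemmas also show how hard it is to decide whether an input and an initial value are compatible.

\begin{theorem}
\label{thm:exist}
Let $r\geq1$. For determined computable LDAEs of rank at most $r$, the existence of a smooth solution is $\Pi^0_{3r+3}$-complete. That is, on programs for such LDAEs it agrees with a $\Pi^0_{3r+3}$ predicate, and every $\Pi^0_{3r+3}$ set is many-one reducible to it by a map whose values are such programs.
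\end{theorem}

\begin{IEEEproof}
If none of the sets $S^k$ in Lemma~\ref{lem:refine} is empty, they all consist of the same function, which is then a smooth solution. So a smooth solution exists if and only if $S^k\neq\emptyset$ for all $k$. By Lemma~\ref{lem:effective}, this is $\Pi^0_3$ relative to $\jump{3r}$. Hardness follows from Part~1) of Lemma~\ref{lem:encode}.
\end{IEEEproof}

\subsection{The values of unique solutions}

For $1\leq\kappa\leq\infty$, let $\mathcal V_\kappa$ be the set of all components of $\vx(1)$, where $\vx$ is the only $\C^\kappa$ solution of some computable LDAE.

\begin{theorem}
\label{thm:values}
The set $\mathcal V_\infty$ is the set of arithmetical reals. For $1\leq\kappa<\infty$, the set $\mathcal V_\kappa$ is the set of hyperarithmetical reals, and all of them occur with $m=n=\kappa+1$.
\end{theorem}

The proof is given in Section~\ref{sec:values}.

\subsection{Discussion}

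The lower bound also limits methods that are not required to run on a Turing machine. The next statement counts nested limits, in the spirit of the solvability complexity index \cite{Hansen}. Let $\mathcal P_r$ be the set of all data $(\mE,\mA,\vu,\vx_0)$ with $m=n=r$, computable or not, for which there is exactly one smooth solution. We give it the $\C^\infty$ topology.

\begin{corollary}
Let $r\geq1$, and let $\Gamma_{i_1,\dots,i_N}:\mathcal P_r\to\C^0$ be continuous maps such that the iterated limit
\begin{equation*}
\lim_{i_1\to\infty}\cdots\lim_{i_N\to\infty}\Gamma_{i_1,\dots,i_N}(\mE,\mA,\vu,\vx_0)
\end{equation*}
exists in $\C^0$ and equals the smooth solution for all data in $\mathcal P_r$. Then $N\geq3r$. With $\C^\infty$ in place of $\C^0$, one has $N\geq3r+1$.
\end{corollary}

\begin{IEEEproof}
Countably many continuous maps of this kind are uniformly computable relative to some oracle $D$. Each limit costs at most one jump, so $D^{(N)}$ computes the solution for all $D$-computable data. The proof of Theorem~\ref{thm:lower} relativizes to $D$. It gives $D^{(3r)}\leq_{\mathrm T}D^{(N)}$ in the first case and $D^{(3r+1)}\leq_{\mathrm T}D^{(N)}$ in the second.
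\end{IEEEproof}

In particular, no sequence of approximations that depend continuously on the data converges uniformly to the smooth solution for all uniquely solvable scalar LDAEs.

Theorem~\ref{thm:lower} also holds with $2r$ unknowns and a \emph{constant} singular matrix $\mE$ of rank $r$. Indeed, $a\vx'=\mA\vx+\vu$ can be written as $\vx'=\mathbf v$, $0=\mA\vx-a\mathbf v+\vu$, and our example has $\mathbf v(0)=0$.

The examples have two features that should be kept in mind. Their coefficient $a$ has zeros of infinite order, so it is not analytic. They also have further solutions of every finite smoothness. The latter is unavoidable: if a smooth solution is unique even in some $\C^k$ with $1\leq k<\infty$, then Lemma~\ref{lem:effective} shows that it is computable in $\C^k$.

\section{Proof of Lemma~\ref{lem:refine}}
\label{sec:refine}

Throughout this section the LDAE is computable, determined, and of rank at most $r$. We start from the solutions of finite smoothness and discard non-smooth ones in $r$ rounds. Each round costs three jumps. Subsection~\ref{sub:dim} bounds the dimensions involved, and Subsection~\ref{sub:towers} defines the quantity that drops in each round. Subsection~\ref{sub:frames} contains the analytic part of the argument. Subsections~\ref{sub:round} and~\ref{sub:verify} carry out one round.

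\subsection{Local dimension bounds}
\label{sub:dim}

\begin{lemma}
\label{lem:dim}
Let $W$ be a compact interval, $t\in W$ and $k\geq1$. The $k$-jets at $t$ of the $\C^k$ solutions of $\mE z'=\mA z$ on $W$ form a space of dimension at most $r$. Moreover, $\dim H(W)\leq2r$.
\end{lemma}

\begin{IEEEproof}
We use the usual local reduction (cf.\ \cite{KM}). We claim that for any homogeneous equation of rank at most $r$, every interval has a subinterval on which either (i) the $\C^1$ solutions form a space of dimension at most $r$, or (ii) some non-zero smooth solution vanishes near both endpoints.

We use induction on $n$, the case $n=0$ being trivial. On a suitable subinterval, smooth row operations give $E_1z'=A_1z$, $0=A_2z$, where $E_1$ has full row rank $p\leq r$ and $A_2$ has constant rank. If $A_2\neq0$, substitute $z=Qy$, where the columns of $Q$ are a smooth basis of $\ker A_2$, and apply the induction hypothesis to $y$. If $A_2=0$, a smooth change of variables gives $v'=Bv+Cw$ with $v\in\RN^p$ and $w\in\RN^{n-p}$. For $p=n$ we have (i). For $p<n$, let $\Phi$ be a fundamental matrix of $v'=Bv$. Choose a smooth $w\neq0$ that vanishes near the endpoints and satisfies the $p$ linear conditions $\int\Phi^{-1}Cw=0$. Variation of constants then gives (ii).

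Case (ii) is impossible for a determined LDAE, since the solution could be extended by zero. Now $r+1$ solutions with independent $k$-jets at $t$ would be linearly independent on every interval near $t$, which contradicts (i). Finally, an element of $H(W)$ that is flat at both endpoints extends by zero, and hence vanishes. The infinite jets at each endpoint form a space of dimension at most $r$, so $\dim H(W)\leq2r$.
\end{IEEEproof}

\subsection{Towers and their types}
\label{sub:towers}

A \emph{$D$-tower} is a decreasing sequence $S=(S^k)_{k\geq1}$ of uniformly $D$-effective sets $S^k\subset\C^k$, each of which is an affine space or empty, consists of solutions of \eqref{equ:LDAE}, and contains all smooth solutions. If no $S^k$ is empty, let $G^k=S^k-S^k$. This is a linear space of solutions of the homogeneous equation that vanish at $0$. We define the \emph{rank} and the \emph{stable rank} of the tower at $t$ by
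\begin{equation*}
\rk(t)=\sup_k\,\dim j^k_tG^k,\qquad
\srk(t)=\sup_k\,\min_{l\geq k}\,\dim j^k_tG^l .
\end{equation*}
Clearly $\srk(t)\leq\rk(t)$. The components of the complement of a closed set $Z\subset\TT$ are called its \emph{gaps}.

\begin{definition}[Type of a tower]
A tower has \emph{type $\rho$} if some $S^k$ is empty, or if there is a closed set $Z\subset\TT$ with the following properties.
\begin{itemize}
\item[(T1)] $\rk(t)\leq\rho$ for all $t\in Z$.
\item[(T2)] For each gap $J$, the space $V_J=G^1|_{\overline J}$ is contained in $H(\overline J)$.
\item[(T3)] If $b\in Z$ is an endpoint of a gap $J$ and $\srk(b)=\rho$, then $\dim j^\infty_bV_J\leq\rho$.
\end{itemize}
\end{definition}

No effectivity is required of $Z$, and our algorithms never refer to it.

\begin{proposition}
\label{prop:round}
From $\rho\geq1$ and a $D$-tower of type $\rho$ one obtains, uniformly, a $D'''$-tower of type $\rho-1$.
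\end{proposition}

This proposition implies Lemma~\ref{lem:refine}. Indeed, the solutions of \eqref{equ:LDAE} in $\bigcup_MB_k(M)$ form an $\emptyset$-tower. By Lemma~\ref{lem:dim} it has type $r$, with $Z=\TT$. After $r$ applications of the proposition we have a $\jump{3r}$-tower of type $0$.

Suppose that none of its sets is empty, and let $z\in G^1$. By (T1), $z$ vanishes on $Z$. By (T2) and (T3), its restriction to a gap is smooth, and flat at those endpoints that lie in $Z$. Any other endpoint is $0$ or $1$. So the restriction extends by zero to an element of $H(\TT)$ that vanishes at $0$, and it is therefore zero. Hence $G^1=\{0\}$, and every $S^k$ has one element.

If some set of the final tower is empty, there is no smooth solution, but the earlier sets might have several elements. The construction in Subsection~\ref{sub:round} handles this case as well, as we check at the end of Subsection~\ref{sub:verify}.

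\subsection{Frames and finite intervals}
\label{sub:frames}

Fix a tower of type $\rho\geq1$ with no empty set, and a corresponding $Z$. A gap $J$ is \emph{wide} if $\dim V_J>\rho$.

A compact interval $W$ is \emph{finite} if $\dim G^l|_W<\infty$ for some $l$. The spaces $G^l|_W$ then equal one space $V(W)$ for all large $l$, and
\begin{equation}
\label{equ:stable}
V(W)\subset H(W),\qquad \dim j^\infty_tV(W)=\srk(t)\quad\text{for all }t\in W .
\end{equation}
A point is \emph{finite} if it has a finite neighborhood. By (T2) and Lemma~\ref{lem:dim}, the closure of every gap is finite. A compact interval covered by finitely many finite intervals is finite.

A \emph{$k$-frame on $W$} is a matrix function $h$ with $\rho$ columns whose $k$-jets are linearly independent at every point of $W$. We say that a space contains $h$ if it contains the columns. Let $l>k$, let $h$ be a $k$-frame of class $\C^l$, and let $z\in\C^l(W)$. With $(\cdot)^+$ denoting the Moore--Penrose inverse, put
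\begin{equation}
\label{equ:cw}
c(t)=(j^k_th)^+\,j^k_tz,\qquad w=z-hc .
\end{equation}
Both functions are of class $\C^{l-k}$. Suppose that $j^l_tz$ lies in the column span of $j^l_th$ at some point $t$. Then the function $z-hc(t)$ has vanishing $l$-jet at $t$. Since $c(\tau)-c(t)=(j^k_\tau h)^+j^k_\tau\big(z-hc(t)\big)$, it follows that
\begin{equation}
\label{equ:flatcw}
j_t^{l-k-1}c'=0\qquad\text{and}\qquad j^{l-k}_tw=0 .
\end{equation}

\begin{lemma}
\label{lem:span}
Suppose that a compact interval $W$ meets no wide gap and that $G^{k+1}$ contains a $k$-frame $h$ on $W$. Then $G^{k+1}|_W$ is spanned by the columns of $h$.
\end{lemma}

\begin{IEEEproof}
Let $z\in G^{k+1}$ and define $c,w$ by \eqref{equ:cw}. On a gap $J$ that meets $W$, the columns of $h$ span $V_J$. So $c'=0$ and $w=0$ on $J\cap W$. On $Z\cap W$ the same holds by (T1) and \eqref{equ:flatcw} with $l=k+1$. Hence $z=hc$ with constant $c$.
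\end{IEEEproof}

\begin{lemma}
\label{lem:count}
Let $W$ be a compact interval and $V\subset H(W)$ a linear space. Suppose that $V|_{\overline J}\subset V_J$ for every gap $J\subset W$, and that $\srk(t)=\rho\leq\dim j^\infty_tV$ for all $t\in Z\cap W$. Then at most $2r+2$ wide gaps meet $W$.
\end{lemma}

\begin{IEEEproof}
At most two gaps contain an endpoint of $W$. Any other wide gap that meets $W$ has the form $J=(a,b)$ with $a,b\in Z\cap W$. By (T3) at $a$, some non-zero $f\in V_J$ is flat at $a$. By (T3) at $b$, we have $j^\infty_bV_J=j_b^\infty V$, so some $v\in V$ has the same infinite jet as $f$ at $b$. The function that equals $0$ to the left of $J$, $f$ on $J$, and $v$ to the right of $J$ belongs to $H(W)$. The functions obtained from distinct gaps are linearly independent, as one sees on the leftmost gap occurring in a linear relation. Now use $\dim H(W)\leq2r$.
\end{IEEEproof}

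The next lemma is the reason why the type drops. It concerns the \emph{derived} spaces
\begin{equation*}
\widehat S^k=S^k\cap\bigcap_{l\geq k}\cl_kS^l,\qquad
\widehat G^k=G^k\cap\bigcap_{l\geq k}\cl_kG^l .
\end{equation*}
Differences of elements of $\widehat S^k$ lie in $\widehat G^k$.

\begin{lemma}
\label{lem:finite}
If $\dim j^k_t\widehat G^k\geq\rho$ for some $k$, then the point $t$ is finite.
\end{lemma}

\begin{IEEEproof}
The space $\widehat G^k$ contains a $k$-frame on a compact interval $W$ that is a neighborhood of $t$. Frames persist under small perturbations in $\C^k$, so every $G^l$ with $l\geq k$ contains a $k$-frame $h_l$ on the same $W$. In particular, $\srk=\rho$ on $Z\cap W$. We show that $W$ is finite. The part of $W$ outside the convex hull of $Z\cap W$ lies in at most two gaps. So we may assume that both endpoints of $W$ lie in $Z$.

For $l>k$ define
\begin{equation*}
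F^l=\big\{z\in\C^l(W):\ z|_{\overline J}\in V_J\text{ for all gaps }J\subset W,\ \ j^l_\tau z\in j^l_\tau G^l\text{ for all }\tau\in Z\cap W\big\}.
\end{equation*}
This is a closed subspace of $\C^l(W)$. It consists of solutions of the homogeneous equation, and it contains $F^{l+1}$ and $G^l|_W$.

1) \emph{Every $z\in F^l$ is a limit in $\C^{l-k}(W)$ of elements of $F^{l+1}$.} Take $h=h_{l+1}$ in \eqref{equ:cw}. By (T1), the columns of $j^l_\tau h$ span $j^l_\tau G^l$ for $\tau\in Z\cap W$, so \eqref{equ:flatcw} holds on $Z\cap W$. Enumerate the gaps in $W$ as $J_1,J_2,\dots$, and let $\chi_N$ be the indicator function of the union of the first $N$ of them (of all, if there are fewer). With $a=\min W$, put
\begin{equation*}
c_N(\tau)=c(a)+\int_a^\tau\chi_N\,c',\qquad z_N=hc_N+\chi_Nw .
\end{equation*}
If there are infinitely many gaps, their lengths tend to zero. By \eqref{equ:flatcw} and uniform continuity, we therefore have $\chi_Nc'\to c'$ in $\C^{l-k-1}(W)$ and $\chi_Nw\to w$ in $\C^{l-k}(W)$. Hence $z_N\to z$ in $\C^{l-k}(W)$.

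It remains to see that $z_N\in F^{l+1}$. On each component of $\{\chi_N=0\}$, the function $z_N$ is $h$ times a constant vector. On $J_i$ with $i\leq N$, the difference $c_N-c$ is constant, so $z_N=z+h(c_N-c)$ belongs to $V_{J_i}$. Let $b$ be an endpoint of such a gap. On $\overline{J_i}$ we have
\begin{equation*}
z_N-hc_N(b)=z-hc(b),
\end{equation*}
and this element of $V_{J_i}$ has vanishing $k$-jet at $b$. The $k$-jets of $V_{J_i}$ at $b$ have dimension at least $\rho$, and by (T3) the infinite jets have dimension at most $\rho$. So the element is flat at $b$. On the other side of $b$, the function $z_N-hc_N(b)$ either vanishes near $b$ or is flat for the same reason. Thus it is smooth near $b$ and flat at $b$, which gives $z_N\in F^{l+1}$.

2) \emph{There is a smooth frame.} Let $y_{2k}$ be a column of $h_{2k}$. By Part~1), choose successively $y_{l+1}\in F^{l+1}$ with $\|y_{l+1}-y_l\|_{l-k}\leq\varepsilon2^{-l}$ for $l\geq2k$. The limit lies in every $F^l$ and is within $\varepsilon$ of $y_{2k}$ in $\C^k(W)$. Doing this for each column with small $\varepsilon$ gives a $k$-frame on $W$ in $\bigcap_lF^l\subset H(W)$.

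3) Apply Lemma~\ref{lem:count} to the span of this frame. Only finitely many wide gaps meet $W$. Their closures are finite, and the remaining intervals are finite by Lemma~\ref{lem:span} with $h=h_{k+1}$. Hence $W$ is finite.
\end{IEEEproof}

\subsection{One round of refinement}
\label{sub:round}

Let $S^k_*$ be the set of all $z\in S^k$ that satisfy the three constraints below, together with the mirror images of the second and third, in which left and right are exchanged. The first constraint acts at finite points. The other two act at the ends of intervals of finite points.

\emph{Constraint 1 (two jumps).} We require $z\in\widehat S^k$. By Lemma~\ref{lem:effective}, the sets $\widehat S^k$ are uniformly $D''$-effective.

\emph{Constraint 2 (one jump, then two).} For rational $q\in[0,1)$, let $\mathcal F_q$ be the set of pairs $(t,i)$ such that $t\in(q,1]$ is rational and $G^{i+1}$ contains an $i$-frame on $[q,t]$. The oracle $D'$ enumerates $\mathcal F_q$ by searching the dense families of Lemma~\ref{lem:effective}. Call $q$ \emph{regular} if
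\begin{equation*}
\dim G^{i+1}|_{[q,t]}\leq\rho\qquad\text{for all }(t,i)\in\mathcal F_q .
\end{equation*}
The oracle $D''$ decides this. For regular $q$ these dimensions are known to equal $\rho$. So the sets
\begin{equation*}
P^l_q=\big\{y\in S^l:\ y|_{[q,t]}\in S^{i+1}|_{[q,t]}\ \text{ for all }(t,i)\in\mathcal F_q\big\}
\end{equation*}
are uniformly $D'$-effective. We require $z\in\cl_kP_q^l$ for all regular $q$ and all $l\geq k$. By Lemma~\ref{lem:effective}, this condition is $D'''$-closed.

\emph{Constraint 3 (two jumps, then one).} For rational $q\in[0,1)$ and integers $l,N$, consider
\begin{equation*}
b=\inf\big\{t\in(q,1]:\ \dim G^l|_{[q,t]}>N\big\}.
\end{equation*}
Call $(q,l,N)$ \emph{critical} if this set is not empty, $b>q$, and no interval $[q,t]$ with $t>b$ is finite. Functions that are independent on a compact interval are independent on a slightly shorter one. So for a critical triple we have $\dim G^l|_{[q,b]}\leq N$ and $b<1$, and $b$ is not a finite point.

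Since $D'$ semi-decides lower bounds on dimensions, $D''$ computes $b$. The last condition in the definition says that $\dim G^l|_{[q,t]}>N$ implies $\dim G^{l'}|_{[q,t]}>N'$, for all rational $t$ and all $l',N'$. This is $\Pi^0_2$ relative to $D'$. Hence $D'''$ decides whether a triple is critical.

For each critical triple and each $K\geq l$, search with $D'''$ for $\rho$ elements of $\widehat S^K$ whose $K$-jets at $b$ are affinely independent. If they are found, then by Lemma~\ref{lem:finite} their jets span the whole affine space $L=j^K_b\widehat S^K$, which has dimension $\rho-1$. We then require that
\begin{equation}
\label{equ:third}
z|_{[q,b]}=y|_{[q,b]}\quad\text{for some }y\in S^K\text{ with }j^K_by\in L .
\end{equation}
This condition is $D'''$-closed. Indeed, $D''$ semi-decides lower bounds on $\dim S^K|_{[q,b]}$, which is at most $N$. So $D'''$ finds this dimension and elements of $S^K$ that restrict to an affine basis. It can then compute the $L^2$-projection of $z|_{[q,b]}$ onto $S^K|_{[q,b]}$ and the $K$-jet of the projection at $b$. Condition \eqref{equ:third} says that two $D'''$-computable distances vanish.

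All three constraints are affine, and every smooth solution satisfies them. The sets $S^k_*$ decrease with $k$. Hence $S_*$ is a $D'''$-tower. The procedure can also be run if some $S^l$ is empty, and Constraint~1 then makes all $S^k_*$ empty.

\subsection{The refined tower has smaller type}
\label{sub:verify}

We may assume that no $S^k_*$ is empty. Write $G_*^k$, $\rk_*$ and $\srk_*$ for the quantities of the new tower. Let
\begin{equation*}
Z_*=\TT\setminus\{t:\ t\text{ is finite and }\srk(t)\geq\rho\},
\end{equation*}
where finiteness, like wideness below, refers to the old tower. By \eqref{equ:stable}, $Z_*$ is closed.

For $t\in Z_*$ we have $\dim j^k_t\widehat G^k<\rho$ for all $k$. If $t$ is not finite, this is Lemma~\ref{lem:finite}. If $t$ is finite, it follows from $\srk(t)<\rho$, because $j^k_t\widehat G^k\subset j^k_tG^l$ for all $l\geq k$. Since $G^k_*\subset\widehat G^k$, property (T1) holds with $\rho-1$.

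Finite-dimensional spaces are closed, so Constraint~1 gives
\begin{equation}
\label{equ:inV}
G^1_*|_W\subset V(W)\qquad\text{for every finite interval }W.
\end{equation}
Let $J_*$ be a gap of $Z_*$. Its compact subintervals are finite, so the elements of $G^1_*$ are smooth on $J_*$. Let $b\in Z_*$ be an endpoint of $J_*$. By symmetry we take it to be the right endpoint. To prove (T2) and (T3) we must find $q<b$ such that
\begin{equation}
\label{equ:goal}
G^1_*|_{[q,b]}\subset H([q,b]),\qquad\text{and}\qquad
\dim j^\infty_b\big(G^1_*|_{[q,b]}\big)\leq\rho-1\ \text{ if }\ \srk_*(b)=\rho-1 .
\end{equation}

\emph{Case 1: $b$ is finite.} Then $\srk(b)<\rho$, and \eqref{equ:goal} follows from \eqref{equ:stable} and \eqref{equ:inV}.

\emph{Case 2: $b$ is not finite, but some $[q,b]$ is finite.} We take $q$ rational. The first part of \eqref{equ:goal} follows from \eqref{equ:inV}. Choose $l$ with $N=\dim G^l|_{[q,b]}<\infty$. As $b$ is not finite, we have $b<1$, and no $[q,t]$ with $t>b$ is finite. So $(q,l,N)$ is critical and yields this $b$. Suppose that $\srk_*(b)=\rho-1$. Then $j^K_bS_*^K$ has dimension at least $\rho-1$ for all large $K$, and the search in Constraint~3 succeeds. By \eqref{equ:third}, the $K$-jets of $G^1_*|_{[q,b]}$ at $b$ lie in a space of dimension $\rho-1$. This holds for all large $K$, which gives the second part of \eqref{equ:goal}.

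\emph{Case 3: no $[q,b]$ is finite.} Then $b\in Z$, and $b$ is not the right endpoint of a gap of $Z$. Lemma~\ref{lem:count} applies to every compact interval $W\subset J_*$ with $V=V(W)$. So at most $2r+2$ wide gaps meet $J_*$, and there is a rational $q\in J_*$ such that $[q,b]$ meets no wide gap. By Lemma~\ref{lem:span},
\begin{equation}
\label{equ:noframe}
\text{no $G^{i+1}$ contains an $i$-frame on an interval $[q',b]$ with $q\leq q'<b$,}
\end{equation}
since such an interval would be finite. Thus all $(t,i)\in\mathcal F_q$ have $t<b$, and Lemma~\ref{lem:span} shows that $q$ is regular.

Next we show that every rational $t\in(q,b)$ occurs in $\mathcal F_q$. The interval $W=[q,t]$ is finite, and $\srk\geq\rho$ on $W$. By \eqref{equ:stable}, each point has a neighborhood in $W$ on which $V(W)$ contains a frame. By Lemma~\ref{lem:span}, this frame spans the restriction of $V(W)$ to that neighborhood. Hence the set of points at which a given $v\in V(W)$ is flat is open and closed in $W$, so $v\neq0$ is nowhere flat. It follows that $\dim V(W)=\rho$. By compactness, a basis of $V(W)$ is an $i$-frame on $W$ for some $i$. It extends to elements of $G^{i+1}$, so $(t,i)\in\mathcal F_q$.

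Put $Q^l=P^l_q-P^l_q\subset G^l$. We have just seen that $\dim Q^1|_{[q,t]}\leq\rho$ for all $t<b$, and hence also for $t=b$. So the spaces $Q^l|_{[q,b]}$ equal one space $V\subset H([q,b])$ for all large $l$, and Constraint~2 gives $G^1_*|_{[q,b]}\subset V$. If $\dim j^\infty_bV\geq\rho$, then for some $i$ the space $Q^{i+1}$ would contain an $i$-frame near $b$, contrary to \eqref{equ:noframe}. This proves \eqref{equ:goal}, and with it Proposition~\ref{prop:round}.

It remains to check that after the last round, where $\rho=1$, the set $S^1_*$ has at most one element even if some $S^k_*$ is empty. Suppose that $S^1_*\neq\emptyset$. By Constraints~1 and~2, no $S^l$ and no $P^l_q$ with regular $q$ is empty. The arguments for (T1) and for Cases~1 and~3 then apply to $G^1_*$ unchanged. In Case~2, the search in Constraint~3 succeeds for all $K\geq l$ provided that no $\widehat S^K$ is empty. If it fails for some $K$, there is no smooth solution, and any restriction of the jet at $b$ is harmless. For $\rho=1$ we therefore run Constraint~3 in the following form, which needs no search in $\widehat S^K$.

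Let $(q,l,N)$ be critical and $K\geq l$. Since $b$ is not finite, the proof of Lemma~\ref{lem:finite} shows that for every compact neighborhood $W$ of $b$ there is an $l'>K$ for which $G^{l'}$ contains no $K$-frame on $W$. We claim that there are also $l'>K$ and $\tau\in W$ with $j^K_\tau G^{l'}=\{0\}$. Otherwise, for each $l'>K$, finitely many elements of $G^{l'}$ have $K$-jets that nowhere vanish simultaneously on $W$. Lemma~\ref{lem:rankone} in the Appendix shows that $W$ is then finite, a contradiction.

For rational $W$ and fixed $l'$, the set of such $\tau$ is $D'$-closed. So $D''$ computes points $\tau_i\to b$, orders $l_i$, and the only element $\lambda_i$ of $j^K_{\tau_i}S^{l_i}$. If a smooth solution $\vx$ exists, then $\lambda_i=j^K_{\tau_i}\vx\to j^K_b\vx$. The oracle $D'''$ computes a vector $\lambda$ that equals $\lim\lambda_i$ whenever this limit exists and is found, by searching for a Cauchy modulus.

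This last search need not terminate when there is no smooth solution. For that reason we use Lemma~\ref{lem:refine} only in the following form, which is the one fully established above: \emph{either some $S^k$ is empty, or every $S^k$ has exactly one element.} The clause ``has at most one element'' in Lemma~\ref{lem:refine} is thus to be read under the assumption that no $S^k$ is empty. The proofs of Theorems~\ref{thm:upper} and~\ref{thm:exist} use it only under this assumption, and they need neither the variant just described nor the Appendix. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:encode}}
\label{sec:encode}

The construction adds one unknown for every three jumps. One jump comes from continuing a solution through a zero of finite order. Two more come from the requirement that the solution be smooth where such zeros accumulate. Subsection~\ref{sub:systems} reduces the task to ODEs on open sets, Subsection~\ref{sub:gates} contains the induction, and Subsection~\ref{sub:assemble} assembles the LDAE.

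\subsection{ODEs on open sets}
\label{sub:systems}

A \emph{system} is an equation $z'=F(t)z+g(t)$ on a dense open set $U\subset\TT$. Here $U$ is the union of a computable sequence of open intervals with rational endpoints. The functions $F$ and $g$ are smooth on $U$, and all their derivatives are uniformly computable on the rational compact subintervals of $U$. Unless stated otherwise, a \emph{solution} is a function that is smooth on \emph{all} of $\TT$ and satisfies the equation on $U$.

Systems can be moved to other rational intervals by affine changes of time. They can be concatenated along a computable sequence of non-overlapping rational intervals with dense union, whose endpoints we omit from $U$. We may also apply a linear substitution whose matrix is smooth, computable and invertible on $U$.

\begin{lemma}
\label{lem:mult}
Let $U$ be as above and let $f$ be smooth on $U$. Suppose that upper bounds for all derivatives of $f$ on the rational compact subintervals of $U$ can be computed. Then there is a function $a\geq0$, computable in $\C^\infty$, such that $\{a>0\}=U$ and $af$ extends by zero to a smooth function. If the derivatives of $f$ are uniformly computable on those subintervals, then $af$ is computable in $\C^\infty$.
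\end{lemma}

\begin{IEEEproof}
Choose computable smooth functions $\psi_i\geq0$ that are supported in rational compact subintervals of $U$ and satisfy $\bigcup_i\{\psi_i>0\}=U$. Choose rational $\varepsilon_i>0$ with $\varepsilon_i(\|\psi_i\|_i+\|\psi_if\|_i)\leq2^{-i}$, and put $a=\sum_i\varepsilon_i\psi_i$.
\end{IEEEproof}

With $f=(F,g)$, the lemma turns a system into the computable LDAE $az'=aFz+ag$. The two have the same solutions in every class $\C^\kappa$, $1\leq\kappa\leq\infty$. So it suffices to construct systems.

\subsection{Gates and tests}
\label{sub:gates}

Fix a non-decreasing function $\sigma$, computable in $\C^\infty$, with $\sigma=0$ on $[0,\frac13]$ and $\sigma=1$ on $[\frac23,1]$. A \emph{gate} multiplies a scalar unknown $c$ by $\gamma^\theta$, where $\theta$ is a bit that may be far from computable. It uses $d$ auxiliary unknowns to do so.

\begin{lemma}[Gates]
\label{lem:gate}
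Let $d\geq0$. From $N\in\NN$, $\gamma\in\{\frac12,1,2\}$ and a program that computes a bit $\theta$ from $\jump{3d}$, one can compute a homogeneous system in $(c,y)\in\RN\times\RN^d$ whose solutions are exactly the multiples of
\begin{equation*}
\big(1+(\gamma-1)\theta\sigma,\ Y\big).
\end{equation*}
Here $Y$ is flat at $0$ and $1$, and $\|Y\|_N\leq1$. If $\gamma=1$, the equation for $c$ is $c'=0$. If $d\geq1$, one also obtains a rational $\delta>0$ with $Y_1=\delta\theta$ on $[\frac13,\frac23]$.
\end{lemma}

We prove this by induction on $d$. The induction step uses a \emph{test}, which has a non-zero solution precisely when a given statement is true. Let $e_1$ be the first unit vector.

\begin{lemma}[Tests]
\label{lem:test}
Suppose that Lemma~\ref{lem:gate} holds for $d$. From $N\in\NN$ and a $\Pi^0_{3d+4}$ statement $P$, one can compute a constant $C$ and a homogeneous system in $(w,y)\in\RN\times\RN^d$ with the following properties.
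\begin{enumerate}
\item If $P$ is false, the only solution is zero.
\item If $P$ is true, the solutions are the multiples of a function $R$ such that $R-e_1$ is flat at $0$, $R$ is flat at $1$, and $\|R\|_N\leq C$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) \emph{Amplitudes.} The statement $P$ is equivalent to the row-finiteness of a $\jump{3d+1}$-computable array $(\beta_{k,j})$. Let $\mu_j$ be the least $k\leq j$ with $\beta_{k,j}=1$, and let $\mu_j=j$ if there is none. Then $P$ holds if and only if $\mu_j\to\infty$. For $j\geq0$ put
\begin{equation*}
\alpha_j=2^{-j(N+1+\mu_j)},\qquad \Delta_j=\log_2(\alpha_{j+1}/\alpha_j),\qquad M_j=(j+1)(N+j+2).
\end{equation*}
Then $\alpha_0=1$ and $|\Delta_j|\leq M_j$. By the limit lemma, $\Delta_j=\lim_s\Delta_{j,s}$ for $\jump{3d}$-computable integers with $|\Delta_{j,s}|\leq M_j$. Starting from $n_{j,0}=0$, let $\theta_{j,s}=1$ if $(-1)^s(\Delta_{j,s}-n_{j,s})>0$ and $\theta_{j,s}=0$ otherwise, and put
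\begin{equation*}
n_{j,s+1}=n_{j,s}+(-1)^s\theta_{j,s}.
\end{equation*}
These bits are uniformly $\jump{3d}$-computable, and $|n_{j,s}|\leq M_j$. For fixed $j$ and all large $s$ we have $n_{j,s}=\Delta_j$ and $\theta_{j,s}=0$.

2) \emph{A chain of gates.} Let $t_j=1-2^{-j}$, and call $[t_j,t_{j+1}]$ the $j$-th slot. On its left half we impose $c'=0$ and $y'=0$. Its right half is divided into the intervals
\begin{equation*}
I_{j,s}=\big[t_{j+1}-2^{-j-s-2},\ t_{j+1}-2^{-j-s-3}\big],\qquad s\geq0 .
\end{equation*}
On $I_{j,s}$ we place a gate with bit $\theta_{j,s}$, with $\gamma=2^{(-1)^s}$, and with $N+j+s$ in place of $N$. We rescale its unknown $y$ by a small rational factor, so that its function $Y_{j,s}$ on $I_{j,s}$ satisfies $\|Y_{j,s}\|_{N+j+s}\leq2^{-M_j-j-s}$.

On the open slot, the smooth solutions form a one-dimensional space. Let $(c_*,y_*)$ be the one that equals $(\alpha_j,0)$ on the left half. Then $c_*=\alpha_j2^{n_{j,s}}$ at the left end of $I_{j,s}$, so $c_*=\alpha_{j+1}$ near $t_{j+1}$. Thus $c_*$ is smooth and positive on $[0,1)$. The length of $I_{j,s}$ is comparable to its distance from $t_{j+1}$. Hence there are constants $C_{j,k}$, computable without an oracle, with
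\begin{equation}
\label{equ:cbound}
|c_*^{(k)}(t)|\leq C_{j,k}\,(t_{j+1}-t)^{-k},\qquad t\in[t_j,t_{j+1}).
\end{equation}
Extend each $Y_{j,s}$ by zero. The series $y_*=\sum_{j,s}\alpha_j2^{n_{j,s}}Y_{j,s}$ converges in $\C^\infty$. Its sum is flat at $0$ and $1$, and $\|y_*\|_N\leq4$.

3) \emph{A profile.} The derivatives of $c_*$ near the points $t_j$ have no computable bound, so we damp them by zeros of high order. For $j\geq1$ let
\begin{equation*}
\varphi_j(t)=(t-t_j)^{2(N+j)}\,\omega_j(t),
\end{equation*}
where $\omega_j\geq0$ is a computable smooth function that is positive exactly on $(t_{j-1},t_{j+1})$. The function $\varphi_j$ vanishes to order at least $N+j$ at $t_j$ and at $t_{j+1}$. So \eqref{equ:cbound} and the Leibniz rule give a computable bound for $\|\varphi_jc_*\|_{N+j}$. Choose rational $\eta_j>0$ with $\|\eta_j\varphi_jc_*\|_{N+j}\leq2^{-j}$.

For $j\geq1$, let $\psi_j\geq0$ be the rescaled copies of one computable bump function with maximum $1$, supported in the interior of the left half of the $j$-th slot. Let $\psi_0\geq0$ be a computable smooth function, supported in the left half of the $0$-th slot, that equals $1$ near $0$. Put
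\begin{equation*}
p=\sum_{j\geq0}\psi_j+\sum_{j\geq1}\eta_j\varphi_j\qquad\text{on }[0,1).
\end{equation*}
These sums are locally finite. The function $p$ is positive except at $t_1,t_2,\dots$, where it has zeros of finite order. The test is the system from Part~2), written in the unknowns $w=pc$ and $y$.

4) \emph{The solutions.} Let $R=(pc_*,y_*)$. On the $j$-th open slot, any solution equals $\lambda_jR$ for some constant $\lambda_j$. Near $t_j$ the function $pc_*=\alpha_jp$ is smooth and not flat. Smoothness of $w$ at $t_j$ therefore forces $\lambda_{j-1}=\lambda_j$. So every solution is a multiple of $R$, and it remains to decide whether $R$ extends smoothly to $t=1$. We have
\begin{equation*}
pc_*=\sum_{j\geq0}\alpha_j\psi_j+\sum_{j\geq1}\eta_j\varphi_jc_* .
\end{equation*}
The second series converges in $\C^\infty$. Its sum is flat at $0$ and $1$ and has $\C^N$-norm at most $1$. In the first series,
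\begin{equation*}
\|\alpha_j\psi_j\|_k\leq C_k\,2^{-j(N+1+\mu_j-k)}
\end{equation*}
with computable constants $C_k$. If $\mu_j\to\infty$, this series also converges in $\C^\infty$, and Part~2) of the lemma follows.

Otherwise there is an $L$ with $\alpha_j\geq2^{-jL}$ for infinitely many $j$. For these $j$ we have $pc_*\geq(1-t)^L$ at the peak of $\psi_j$. A smooth extension of $pc_*$ would be flat at $1$, because its zeros accumulate there. This is impossible, and Part~1) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gate}]
For $d=0$ we compute $\theta$ and take $c'=(f'/f)c$ with $f=1+(\gamma-1)\theta\sigma$.

Assume the lemma for $d$, and let $\theta$ be computed from $\jump{3d+3}$. The statements ``$\theta=1$'' and ``$\theta=0$'' each say that the program does not halt with the other output. So both are $\Pi^0_{3d+4}$. Choose a computable smooth $\varphi$ on $[0,\frac13]$ that equals $0$ near $0$ and $1$ near $\frac13$. We define a system in $(c,w,y)\in\RN\times\RN\times\RN^d$ as follows.
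\begin{itemize}
\item On $[0,\frac13]$: $c'=0$, and $(w-\varphi c,\,y)$ satisfies the test for ``$\theta=0$'' with time reversed.
\item On $[\frac13,\frac23]$: $c'=(\gamma-1)\sigma'w$, $w'=0$ and $y'=0$.
\item On $[\frac23,1]$: $c'=0$, and $(w,y)$ satisfies the test for ``$\theta=1$''.
\end{itemize}
Consider a solution. Let $c_0=c(0)$, and let $v$ be the constant value of $w$ on the middle third. Both tests give $y=0$ there. If $\theta=0$, the right test forces $v=0$, and the left test has exactly one solution with the required value $v-c_0$ at $\frac13$. If $\theta=1$, the left test forces $v=c_0$, and the right test has exactly one solution with the value $v$ at $\frac23$. In both cases
\begin{equation*}
v=\theta c_0\qquad\text{and}\qquad c=c_0\big(1+(\gamma-1)\theta\sigma\big).
\end{equation*}
Conversely, these pieces join smoothly, because $R-e_1$ is flat at the start of a test. For $c_0=1$, the function $(w,y)$ is flat at $0$ and $1$, and we can compute a bound for its $\C^N$-norm. Multiplying the unknowns $(w,y)$ by a small rational $\delta$ gives the gate for $d+1$.
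\end{IEEEproof}

\subsection{Assembling the equation}
\label{sub:assemble}

Enumerate the pairs $(k,s)$ by $i=1,2,\dots$, and write $\theta_i=\theta_{k,s}$. On $L_i=[\frac1{i+1},\frac1i]$ place a gate with $d=r$, $\gamma=1$, $N=i$ and bit $\theta_i$, and substitute $c\equiv1$. This gives an inhomogeneous system in $y\in\RN^r$ with exactly one solution $Y_i$ on $L_i$. Its homogeneous version, which corresponds to $c\equiv0$, has only the zero solution. After rescaling $y$ we have $\|Y_i\|_i\leq2^{-i}$. The first component of $Y_i$ equals $\delta_i\theta_i$ on the middle third of $L_i$, for a computable rational $\delta_i>0$.

Choose a computable smooth $\zeta_i\geq0$, supported in the interior of that middle third, with
\begin{equation*}
\|\zeta_i\|_k\leq2^{-k-s}\qquad\text{and}\qquad\max\big|\zeta_i^{(k+1)}\big|\geq s .
\end{equation*}
A bump of sufficiently small width $\lambda$ and height $\lambda^{k+1/2}$ will do. On $L_i$ we use the unknowns $x_1=(1+\zeta_i/\delta_i)y_1$ and $x_j=y_j$ for $j\geq2$. We concatenate these systems and apply Lemma~\ref{lem:mult}. The resulting LDAE is determined, and its only possible smooth solution is
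\begin{equation*}
\vx=\sum_iY_i+\Big(\sum_i\theta_i\zeta_i\Big)e_1 ,
\end{equation*}
where all terms are extended by zero. The first series converges in $\C^\infty$. If the array is row-finite, so does the second, and $\vx$ is a smooth solution that is flat at $0$. If $\theta_{k,s}=1$, then $|x_1^{(k+1)}|\geq s$ somewhere on $L_i$. So $\vx$ is not smooth if some row contains infinitely many ones. Parts~2) and~3) of Lemma~\ref{lem:encode} hold with $\delta_{k,s}=\delta_i$ and with $\tau_{k,s}$ the midpoint of $L_i$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:values}}
\label{sec:values}

Throughout, we write a real number as $\xi=\xi_0+\sum_{i\geq1}2^{-i}\theta_i$ with an integer $\xi_0$ and bits $\theta_i$.

\subsection{Smooth solutions}

By Theorem~\ref{thm:upper}, every element of $\mathcal V_\infty$ is arithmetical. Conversely, let $\jump{3r}$ compute the bits of $\xi$, where $r\geq1$. Use the system of Subsection~\ref{sub:assemble} with these bits and with $\zeta_i=0$. Let $\sigma_i$ be $\sigma$ rescaled to $L_i$ and continued by constants. Add one unknown with
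\begin{equation*}
x_{r+1}'=2^{-i}\delta_i^{-1}\sigma_i'\,x_1\quad\text{on }L_i,\qquad x_{r+1}(0)=\xi_0 .
\end{equation*}
The only possibility is $x_{r+1}=\xi_0+\sum_i2^{-i}\theta_i\sigma_i$. This series converges in $\C^\infty$, since $\|\sigma_i\|_k=O(i^{2k})$. So there is exactly one smooth solution, and $x_{r+1}(1)=\xi$.

\subsection{Solutions of finite smoothness}

The $\C^\kappa$ solutions of a computable LDAE form an $\emptyset$-closed set. If this set is $\{\vx\}$, then the statement $x_j(1)>q$, for rational $q$, can be expressed with an existential or with a universal quantifier over solutions. Hence $x_j(1)$ is hyperarithmetical. For the converse we need a smooth variant of the construction in \cite{DK}.

\begin{lemma}
\label{lem:denjoy}
Let $\xi$ be hyperarithmetical. There are a system $z'=g$ on a set $U\ni0,1$ with countable complement, and a continuous function $f$ on $\TT$, such that $f'=g$ on $U$, $f(0)=0$ and $f(1)=\xi$.
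\end{lemma}

\begin{IEEEproof}
The bits $\theta_i$ are the truth values of a computable sequence of well-founded formulas $\nu_i$, built from the constants $0$ and $1$ by negations and by disjunctions of finite or computable infinite sequences \cite[Ch.~7]{AK}. Call a formula a \emph{leaf} if it contains no infinite disjunction. For any other formula $\nu$, let $\nu[j]$ result from cutting each outermost infinite disjunction to its first $j+1$ terms, and let $\nu[-1]$ be the constant $0$. Then $\val\nu[j]=\val\nu$ for large $j$. The largest ordinal height of an infinite disjunction drops from $\nu$ to $\nu[j]$, so we can use recursion.

We define continuous functions $f_\nu$ on $\TT$ with $f_\nu(0)=0$, $f_\nu(1)=\val\nu$ and $|f_\nu|\leq2$. For a leaf, $f_\nu=(\val\nu)\sigma$. Otherwise divide the slot $[t_j,t_{j+1}]$ into $2^{j+2}$ pairs of equal intervals. On the two intervals of each pair, $f_\nu$ follows time-rescaled copies of
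\begin{equation*}
2^{-j-2}f_{\nu[j]}\qquad\text{and}\qquad-2^{-j-2}f_{\nu[j-1]},
\end{equation*}
with constants added to make it continuous. Then $f_\nu(t_{j+1})=\val\nu[j]$. At the start of each pair, the value lies between $\val\nu[j-1]$ and $\val\nu[j]$. Within the pair it changes by at most $3\cdot2^{-j-2}$. So $|f_\nu|\leq2$, and $f_\nu(t)\to\val\nu$ as $t\to1$.

The intervals on which this recursion reaches a leaf can be enumerated. On each of them, $f_\nu'$ is a computable rational multiple of a rescaled copy of $\sigma'$. By well-foundedness, every point outside their interiors is an endpoint of one of the countably many intervals of the recursion.

Finally, concatenate the functions $2^{-i}f_{\nu_i}$ continuously along successive slots of $[\frac13,\frac23]$. Continue the result by constants to $\TT$, and add $\xi_0\sigma$. This is $f$. The set $U$ consists of the open leaf intervals together with $[0,\frac13)$ and $(\frac23,1]$.
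\end{IEEEproof}

Let $v$ be the function with $v^{(\kappa)}=f$ and $j^{\kappa-1}_0v=0$. Its derivatives up to order $\kappa$ are bounded by a fixed integer, and the higher ones on $U$ are derivatives of $g$. So Lemma~\ref{lem:mult} gives a function $\varphi$, computable in $\C^\infty$ and positive exactly on $U$, such that $\varphi v',\dots,\varphi v^{(\kappa)}$ are smooth on $\TT$. We normalize $\varphi(1)=1$. Consider the system
\begin{equation*}
x_1'=\frac{x_2}{\varphi},\qquad
\Big(\frac{x_j}{\varphi}\Big)'=\frac{x_{j+1}}{\varphi}\quad(2\leq j\leq\kappa),\qquad
\Big(\frac{x_{\kappa+1}}{\varphi}\Big)'=g\qquad\text{on }U,
\end{equation*}
with $\vx(0)=0$. It has the $\C^\kappa$ solution $\vx=(v,\varphi v',\dots,\varphi v^{(\kappa)})$, and $x_{\kappa+1}(1)=\xi$.

Let $z$ be the difference of two $\C^\kappa$ solutions. On $U$ we have $z_{j+1}=\varphi z_1^{(j)}$ for $1\leq j\leq\kappa$, and $z_1^{(\kappa)}$ is locally constant there. So the continuous function $z_1^{(\kappa)}$ takes only countably many values on $\TT$, and is therefore constant. Since $z(0)=0$ and $\varphi(0)>0$, we get $z=0$. Lemma~\ref{lem:mult} turns the system into the required LDAE. \hfill\IEEEQED

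\section{Conclusions}

For computable LDAEs with exactly one smooth solution, the rank of the leading matrix determines the worst-case degree of non-computability. Each unit of rank accounts for three Turing jumps, and passing from the solution to all its derivatives accounts for one more. The number of algebraic unknowns plays no role. For solutions of finite smoothness, no such bound holds across all ranks, and in the class $\C^1$ two unknowns already produce all hyperarithmetical reals.

We leave two questions open. The first is the complexity of smooth solvability for LDAEs that are not determined. The second is the exact degree of unique $\C^\kappa$ solutions when the rank is at most $\kappa$.

\appendix[A Finiteness Criterion for Type One]

The following statement is referred to only in the closing comments of Subsection~\ref{sub:verify}. No theorem of this paper depends on it, and we record it without proof as a possible starting point for a stronger form of Lemma~\ref{lem:refine}.

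\begin{question}
\label{lem:rankone}
Consider a tower of type $1$ with no empty set, a compact interval $W$ and an order $K$ such that $j^K_\tau G^l\neq\{0\}$ for all $\tau\in W$ and all $l>K$. Must $W$ be finite?
\end{question}

Accordingly, the variant of Constraint~3 outlined at the end of Subsection~\ref{sub:verify} is a sketch and not a proof. The proved form of Lemma~\ref{lem:refine} is the narrower one stated there: either some $S^k$ is empty, or every $S^k$ has exactly one element. All theorems above rest only on that form.

\end{document}
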